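# Two-Stage Non-submodular Maximization from Objective Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage maximization one keeps $k$ of $n$ elements so that each of several functions can later choose a good feasible subset of them. We study algorithms that see only the resulting average value, for monotone functions with generic submodularity ratio $\gamma$ and curvature $\alpha$. When the second stage is a cardinality constraint of rank $r\to\infty$, the optimal ratio in this model is
$$\rho=\frac{\gamma^2}{1+\alpha\gamma^2}.$$
A randomized local search attains $\rho-O(1/(\gamma\sqrt r))$. Beating $\rho$ by a constant takes exponentially many queries, even if queried and returned sets may contain a small constant fraction of the ground set. Larger queries may also be allowed if they are answered with exponentially small error. We further show that replacement greedy has ratio exactly $\rho(1-e^{-(\alpha\gamma+1/\gamma)})$. Hence the analysis of Chang, Liu, Li and Zhang is tight at $\alpha=1$.

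**Keywords:** Two-stage maximization · Generic submodularity ratio · Curvature · Value oracle · Lower bound

## 1 Introduction

Let $f:2^V\to\mathbb R_+$ be monotone with $f(\emptyset)=0$, and write $f(e|X)=f(X+e)-f(X)$. The function is submodular if these marginals never increase as $X$ grows. More generally, it has generic submodularity ratio at least $\gamma$ [9] and curvature at most $\alpha$ [4] if
$$(1-\alpha)f(e|X)\le f(e|Y)\le f(e|X)/\gamma\qquad(X\subseteq Y,\ e\notin Y).\tag{1.1}$$
A single such function can be maximized over a matroid with ratio $1-e^{-\gamma}-\varepsilon$; see [8] and the work cited there.

The two-stage problem of Balkanski et al. [1] asks for a small ground set that serves many functions at once. For submodular functions and a cardinality constraint of large rank, they approach the ratio $1-1/e$ by working with the individual functions. They also report a ratio near $1/2$ for a local search when the rank is small. For matroids, Stan et al. [11] obtain $(1-e^{-2})/2$ by replacement greedy. Nikolaou et al. [10] study an online version and survey the later work.

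Chang, Liu, Li and Zhang [5] extend replacement greedy to functions satisfying (1.1). Without a curvature assumption, that is, for $\alpha=1$, their ratio is
$$\frac{\gamma}{\gamma+1/\gamma}\left(1-e^{-(\gamma+1/\gamma)}\right).\tag{1.2}$$
This is of order $\gamma^2$, whereas the one-stage ratio is of order $\gamma$. Their algorithm picks each element by its total gain over all the functions. We ask how far (1.2) can be improved by any algorithm guided by total values, even when the second stage is solved exactly for free. We call an algorithm a *value algorithm* if it accesses the instance only through an oracle for the two-stage objective.

Put $c=\alpha\gamma+1/\gamma$ and $\rho=\gamma/c$. Our results are as follows.

- **Lower bound (Theorem 1).** Already for a cardinality constraint, a value algorithm needs exponentially many queries to reach $\rho+\varepsilon$. This holds even if it may return $\delta n$ elements, for a constant $\delta>0$. Queries of size up to $\delta n$ are answered exactly, and larger ones with exponentially small error.
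- **Exact greedy ratio (Theorem 2).** Replacement greedy, and greedy on the two-stage objective, have ratio exactly $\rho(1-e^{-c})$, already for cardinality constraints.
- **Separate matroids (Theorem 3).** If every function is submodular and has its own matroid, then $(1-e^{-2})/2$ is optimal among value algorithms with subexponentially many queries of size at most $\delta n$.
- **Matching algorithm (Theorem 4).** For a cardinality constraint of rank $r$, a polynomial-time value algorithm attains $\rho-50/(\gamma\sqrt r)$. It queries only feasible sets and needs neither $\alpha$ nor $\gamma$.

Thus, for value algorithms and cardinality constraints of large rank, the second factor of (1.2) can be removed and the first cannot be improved. For submodular functions of curvature $\alpha$, the threshold is $1/(1+\alpha)$.

Theorems 1 and 3 do not restrict algorithms that inspect individual functions. For $\alpha<1$, the algorithm of [5] does so to extract a modular part, and we do not use its guarantee.

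Hiding a random set and adding a symmetric regularizer are standard tools [12], and masking functions appear in [2]. Local search on values of random subsets follows Filmus and Ward [7]. Tight greedy bounds of the same shape as Theorem 2 are known for augmentable functions [6]. The new ingredients are the hard function of Sect. 3.1 and the amortized exchange inequality of Lemma 3.

Section 2 fixes notation. Section 3 proves the lower bounds, Sect. 4 gives the algorithm, and Sect. 5 concludes.

## 2 Preliminaries

Throughout, $\alpha\in[0,1]$, $\gamma\in(0,1]$ and $\kappa=(1-\alpha)\gamma$. For numbers $x_e$ we write $x(A)=\sum_{e\in A}x_e$.

**Definition 1.** $\mathcal F(\alpha,\gamma)$ is the class of normalized monotone functions satisfying (1.1).

This class contains the nonnegative modular functions and is closed under nonnegative combinations. Given $f_1,\dots,f_m\in\mathcal F(\alpha,\gamma)$ and a matroid $(V,\mathcal I)$ with $|V|=n$, the problem is
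$$OPT=\max_{|S|\le k}F(S),\qquad F(S)=\frac1m\sum_{i=1}^m\hat f_i(S),\qquad \hat f_i(S)=\max_{T\subseteq S,\ T\in\mathcal I}f_i(T).\tag{2.1}$$
A cardinality constraint of rank $r\le k$ means $\mathcal I=\{T:|T|\le r\}$.

For a fixed $f$ and $e\in Y$, let $a_Y(e)=f(e|Y-e)$ and $\mu_Y=\min_{e\in Y}a_Y(e)$.

**Proposition 1.** *Let $f\in\mathcal F(\alpha,\gamma)$ and $O,X,Y\subseteq V$.*

*(i) $\kappa f(Y\cap O)+a_Y(Y\setminus O)+(1-\kappa)a_Y(Y\cap O)\le f(Y)/\gamma$. In particular, $a_Y(Y)\le f(Y)/\gamma$.*

*(ii) If $Y_o\subseteq Y$ for each $o\in O\setminus Y$, then*
$$\sum_{o\in O\setminus Y}f(o|Y_o)\ge\gamma f(O)-\alpha\gamma f(Y)-\kappa f(Y\cap O).$$

*(iii) $f(e|X)\ge(1-\alpha)f(e)\ge\kappa f(e|Y)$ for $e\notin X\cup Y$.*

*Proof.* Insert the elements of $Y$ one at a time, starting with $Y\cap O$. By (1.1), $\gamma a_Y(Y\cap O)\le f(Y\cap O)$ and $\gamma a_Y(Y\setminus O)\le f(Y)-f(Y\cap O)$. Since $\kappa\le\kappa/\gamma$, this gives (i).

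The sum in (ii) is at least $\gamma(f(O\cup Y)-f(Y))$. Curvature gives $f(O\cup Y)-f(O)\ge(1-\alpha)(f(Y)-f(Y\cap O))$, and (ii) follows. Part (iii) is (1.1) with the empty set. ∎

*Value greedy* repeatedly adds an element maximizing $F(e|S)$. *Replacement greedy* maintains independent sets $T_i\subseteq S$. The gain of $e$ for $f_i$ is the best increase from a feasible insertion or single exchange of $e$ into $T_i$, or zero if none helps. Each round selects an element of largest total gain and performs the updates of positive gain. The next bound adapts the argument of [5, 11].

**Proposition 2.** *After $j$ rounds, both algorithms satisfy $F(S)\ge\rho(1-e^{-cj/k})OPT$, even if each function has its own matroid.*

*Proof.* For independent sets $T$ and $O$, there is a map $\pi:O\setminus T\to(T\setminus O)\cup\{\emptyset\}$ such that every $T-\pi(o)+o$ is independent and no element of $T$ is used twice [5, Proposition 1]. By Proposition 1, the gains of these exchanges sum to at least
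$$\sum_{o\in O\setminus T}f(o|T-\pi(o))-a_T(T\setminus O)\ge\gamma f(O)-cf(T).$$
Apply this to each $f_i$ and its optimal set in an optimal solution. For value greedy, let $T_i$ attain $\hat f_i(S)$. The average $v$ of the values $f_i(T_i)$ never decreases, and each round increases it by at least $(c/k)(\rho\,OPT-v)$. The bound follows by induction. ∎

For a set function $g$, define
$$Dg(R)=\sum_{e\in R}g(e|R-e),\qquad \Gamma_Og(R)=\sum_{o\in O\setminus R}g(o|R)-\sum_{e\in R\setminus O}g(e|R-e).$$
If $T$ attains $\hat f(R)$, deleting $e$ from $R$ costs at most $a_T(e)$ for $e\in T$, and nothing otherwise. Hence
$$DF(R)\le F(R)/\gamma.\tag{2.2}$$

## 3 Lower Bounds for Problem (2.1)

We build a function with a valuable hidden set. Once the second stage is full, exchanging a few hidden elements into it gains exactly zero. One additional function then masks the hidden elements while the second stage is not yet full.

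### 3.1 Construction

We use the following criterion. Let $V_1,\dots,V_t$ be disjoint, and let $\varphi$ be continuous and piecewise smooth with $\varphi(0)=0$. Suppose each partial derivative of $\varphi$ is a product of two nonnegative factors:

- a nondecreasing factor whose infimum is at least $\gamma$ times its supremum;
- a nonincreasing factor whose infimum is at least $1-\alpha$ times its supremum.

Then $T\mapsto\varphi(|T\cap V_1|/r,\dots,|T\cap V_t|/r)$ lies in $\mathcal F(\alpha,\gamma)$, because its marginals are integrals of these derivatives. We call such a $\varphi$ *admissible*.

Fix $0<\eta\le1/4$, with $\eta\le\alpha/4$ if $\alpha>0$. Choose smooth nondecreasing functions $\lambda$ and $\chi$ such that $\lambda(t)=\gamma$ and $\chi(t)=t$ for $t\le\eta$, $\lambda(t)=1$ for $t\ge2\eta$, and $\chi\le2\eta$. Put
$$u(x)=\int_0^x\frac{dt}{\lambda(1-t)},\qquad U=u(1),\qquad w(y)=\int_0^y\lambda(t)\,dt,\qquad b(y)=\frac1{\gamma^2}-\frac{2\alpha\chi(y)}\gamma.$$
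For $x\ge0$ and $0\le y\le1$, define
$$\phi(x,y)=(1-\alpha)u(x)+\int_0^y\lambda(t)b(t)\,dt+\alpha U-\alpha(U-u(x))^+(1-w(y)).$$

**Lemma 1.** *The function $\phi$ is admissible, $\phi(x,0)=u(x)$ for $x\le1$, and*
$$\phi(1-y,y)=U\qquad(0\le y\le\eta).\tag{3.1}$$
*As $\eta\to0$, we have $U\to1$ and $\phi(0,1)\to1/\rho$.*

*Proof.* The partial derivatives are
$$\phi_x=u'(x)\left[1-\alpha+\alpha\mathbf 1_{x<1}(1-w(y))\right],\qquad \phi_y=\lambda(y)\left[b(y)+\alpha(U-u(x))^+\right].$$
The first factors are nondecreasing, with ranges in $[1,1/\gamma]$ and $[\gamma,1]$. Both brackets are nonincreasing, and the first lies in $[1-\alpha,1]$. The second lies between $\gamma^{-2}-4\alpha\eta/\gamma$ and $\gamma^{-2}+\alpha U$. Since $U\le1/\gamma$,
$$\gamma^{-2}-4\alpha\eta/\gamma-(1-\alpha)(\gamma^{-2}+\alpha U)\ge\alpha\left(\gamma^{-2}-(1-\alpha+4\eta)/\gamma\right)\ge0.$$
So $\phi$ is admissible.

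For $x\le1$, $\phi$ agrees with the smooth function
$$\tilde\phi(x,y)=u(x)+\int_0^y\lambda(t)b(t)\,dt+\alpha(U-u(x))w(y).$$
At $x=1-y$ with $y\le\eta$, its three terms are $U-y/\gamma$, $y/\gamma-\alpha y^2$ and $\alpha y^2$. This proves (3.1). Finally, $U\to1$ and $w(1)\to1$, so $\phi(0,1)\to\gamma^{-2}+\alpha=1/\rho$. ∎

Let $O_1,\dots,O_L\subseteq V$ be disjoint sets of size $r$, let $k=Lr$, and use the cardinality constraint of rank $r$. Define
$$f_i(T)=\phi(|T\setminus O_i|/r,\ |T\cap O_i|/r)\qquad(1\le i\le L).$$
Call $S$ *typical* if $|S\cap O_i|\le\eta r$ for every $i$.

### 3.2 Theoretical Analysis

**Lemma 2.** *There are $f_0\in\mathcal F(\alpha,\gamma)$, a nondecreasing function $h$ and a constant $W$, with $h$ and $W$ independent of $L,r,n$ and the sets $O_i$, such that:*

*(i) every marginal of $f_0,\dots,f_L$ is at most $W/r$;*

*(ii) $\sum_{i=0}^Lf_i(T)=Lu(|T|/r)+h(|T|/r)$ whenever $|T|\le r$;*

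*(iii) on typical sets of size $r$, $f_0=h(1)$ and $f_1=\dots=f_L=U$.*

*Proof.* Take a smooth $\zeta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$d(s,y)=\zeta(s)\big(\tilde\phi(s-y,y)-u(s)\big),\qquad E(z_0,\dots,z_L)=\sum_{i=1}^Ld(s,z_i),\qquad s=\sum_{i=0}^Lz_i.$$
Here $z_i=|T\cap O_i|/r$ for $i\ge1$, and $rz_0$ counts the other elements of $T$.

Since $d(s,0)=0$, both $d_s$ and $d_{ss}$ are $O(y)$. Each first or second partial derivative of $E$ consists of $\sum_id_s(s,z_i)$ or $\sum_id_{ss}(s,z_i)$, plus at most three bounded terms. All of them vanish for $s\ge2$, and otherwise $\sum_iz_i\le2$. They are therefore bounded in absolute value by a constant $K$ that does not depend on $L$.

Set $f_0=h(s)-E$, where $h(0)=0$ and $h'(s)=M\pm K\min\{s,2\}$. Its first partial derivatives lie in $[M-3K,M+3K]$. They are nondecreasing with the plus sign and nonincreasing with the minus sign. Use the plus sign if $\gamma<1$, and the minus sign if $\gamma=1$ and $\alpha>0$. A large $M$ then makes $f_0$ admissible. In the remaining case, $(\alpha,\gamma)=(0,1)$, we have $d=0$ and take $h=0$.

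Part (i) is now clear. For $|T|\le r$ we have $f_i(T)=u(s)+d(s,z_i)$, which gives (ii). Part (iii) follows from (3.1). ∎

**Theorem 1.** *For all $\alpha,\gamma$ and $\varepsilon>0$, there are $L\in\mathbb N$ and $\delta>0$ with the following property. Let $r$ be sufficiently large, $k=Lr$ and $n\ge k/\delta$. Consider a randomized value algorithm that makes at most $e^{\delta r}$ queries and returns a set $S$ with $|S|\le\delta n$. In each model below, some instance with a cardinality constraint of rank $r$ has $\mathbb E F(S)\le(\rho+\varepsilon)OPT$.*

*(a) Queries have size at most $\delta n$ and are answered exactly. Here $m=L+1$ suffices.*

*(b) Larger queries are also allowed, and are answered with an adversarial additive error of at most $e^{-\delta r}OPT$.*

*Proof.* (a) Use $f_0,\dots,f_L$. By monotonicity and Lemma 2, every typical $S$ satisfies
$$F(S)=H(|S|):=\frac{Lu(s)+h(s)}{L+1},\qquad s=\min\{1,|S|/r\}.$$
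The set $\bigcup_iO_i$ shows that $OPT\ge v^*:=L\phi(0,1)/(L+1)$. By Lemma 1, we can choose $\eta$ and then $L$ so that $H(r)\le(\rho+\varepsilon/2)v^*$. Let $\delta\le\eta^2/10$.

Choose the disjoint sets $O_i$ uniformly at random. By the Chernoff bound for sampling without replacement, a fixed set of size at most $\eta n/2$ is atypical with probability at most $Le^{-\eta r/6}$.

Fix the algorithm's coins and answer each query $S$ by $H(|S|)$. The resulting queries and output do not depend on the $O_i$. They are all typical except with probability $(e^{\delta r}+1)Le^{-\eta r/6}=o(1)$, and in that case the true run is identical. Since $F\le W$, the expected output value is at most $H(r)+o(1)$. Some choice of the $O_i$ proves (a).

(b) Use the functions $f_i(T)+W|T\cap B|/r$, for all $0\le i\le L$ and all sets $B$ of size $\lceil4r/\eta\rceil\le\eta n/2$. Their objective $F'$ has optimum at least $v^*$. For typical $S$, Lemma 2 gives
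$$F'(S)=H(|S|)+W\,\mathbb E_B\min\{1,|S\cap B|/r\}.$$
This depends only on $|S|$, and is at most $H(r)+5W\delta/\eta$ when $|S|\le\delta n$. Decrease $\delta$ so that the last term is at most $\varepsilon v^*/4$.

Now let $S$ be any set with $|S|>\eta n/2$. For all but an $e^{-r/4}+Le^{-\eta r/6}$ fraction of the sets $B$, we have $|S\cap B|\ge r$ and $B$ is typical. For these $B$, Lemma 2(i) allows every optimal second-stage set to be taken inside $S\cap B$. By Lemma 2(iii),
$$|F'(S)-H(r)-W|\le2W(e^{-r/4}+Le^{-\eta r/6})\le e^{-\delta r}v^*$$
for large $r$. The oracle answers these queries by $H(r)+W$ and all others exactly. The argument for (a) now applies. ∎

For $n=\lceil k/\delta\rceil$, the query bound is exponential in $n$. By Proposition 2, value greedy reaches $(1-\varepsilon)\rho$ on any matroid with $k\lceil\ln(1/\varepsilon)\rceil$ elements. Theorem 1 shows that keeping as many as $\delta n$ elements does essentially no better.

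The same function determines the greedy ratio at budget $k$.

**Theorem 2.** *On $\mathcal F(\alpha,\gamma)$, value greedy and replacement greedy have worst-case ratio exactly $\rho(1-e^{-c})$. This holds already for cardinality constraints and for every tie-breaking rule. In particular, (1.2) is the exact ratio of Algorithm 1 of [5] at $\alpha=1$.*

*Proof.* Proposition 2 gives the guarantee. For the example, let $c'=1/\gamma+\alpha\gamma U+\eta$, $L>c'$, $r\ge1/\eta$ and $k=Lr$. Take disjoint sets $O_1,\dots,O_L$ of size $r$ and $X_1,\dots,X_L$ of size $r+1$, and put $X_{L+1}=\emptyset$. Let
$$\omega_j=\frac{c'}L\Big(1-\frac{c'}L\Big)^{j-1}\quad(j\le L),\qquad\omega_{L+1}=\Big(1-\frac{c'}L\Big)^L.$$
Use rank $r$ and the functions
$$f_{ij}(T)=\omega_j\,\phi(|T\cap X_j|/r,\ |T\cap O_i|/r)\qquad(i\le L,\ j\le L+1).$$

Suppose $S$ consists of $r$ elements from each of $X_1,\dots,X_{j-1}$ and fewer than $r$ from $X_j$. Suppose also that replacement greedy holds $S\cap X_t$ for each $f_{it}$. In both algorithms, the total gains are as follows.

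- A new element of $X_j$ gains at least $L\omega_j/r$.
- An element of an earlier block gains zero. An element of a later block $X_t$ gains $L\omega_t/r<L\omega_j/r$.
- An element of $O_i$ gains zero on $f_{it}$ for $t<j$, by (3.1). Its total gain is less than $(c'/r)\sum_{t\ge j}\omega_t=L\omega_j/r$.

By induction, both algorithms select $r$ elements from every $X_j$. Comparing with $\bigcup_iO_i$ gives
$$\frac{F(S)}{OPT}\le\frac{U\big(1-(1-c'/L)^L\big)}{\phi(0,1)}.$$
Let $L\to\infty$ and then $\eta\to0$.

At $\alpha=1$, the modular parts in [5] vanish. As $k>\gamma+1/\gamma$, the distortion there multiplies all gains of a round by one positive number. That algorithm is therefore replacement greedy on these instances. ∎

The exponential factor becomes unavoidable for submodular functions when the matroids may differ.

**Theorem 3.** *Let $\alpha=\gamma=1$, and allow each function its own partition matroid. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $k$ and $n\ge k/\delta$, no randomized value algorithm using at most $e^{\delta k}$ queries of size at most $\delta n$ has expected ratio $(1-e^{-2})/2+\varepsilon$ at budget $k$.*

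*Proof.* Hide a uniformly random $k$-set $O$. Draw $o_1,o_2$ independently and uniformly from $O$. Form $B$ by including each element of $V\setminus O$ independently with probability $1-e^{-2/k}$. Take the function $\mathbf 1[o_1\in T]+\min\{1,|T\cap(B+o_2)|\}$ and the constraint $|T\cap(B+o_1)|\le1$.

The second-stage optimum is $2$ if $o_1,o_2\in S$, is $0$ if $S$ misses $B+o_1+o_2$, and is $1$ otherwise. With $x=|S\setminus O|/k$ and $y=|S\cap O|/k$, its expectation is $1-e^{-2x}(1-y)^2+y^2$.

Let $A_1(y)=y^2$ and $A_2(y)=e^{-2y}-(1-y)^2$ on $[0,\eta]$, and continue both along their tangents at $\eta\le1/4$. Both are convex, with slopes in $[0,2\eta]$. With the free matroid, add
$$f_0=h(x+y)-A_1(y)-e^{-2x}A_2(y),\qquad h(s)=4\eta s+8\eta(1-e^{-2s}).$$
This function is monotone and concave in each variable. Its mixed derivative is at most $(4-32e^{-2})\eta e^{-2x}<0$, so it is submodular.

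Absorb the probabilities into the functions by scaling. Whenever $y\le\eta$, the objective then equals $1-e^{-2s}+h(s)$, where $s=|S|/k$. For $s\le1$ this is at most $1-e^{-2}+12\eta$, while $OPT\ge2$. For small $\eta$, the argument of Theorem 1(a) finishes the proof. ∎

## 4 Problem (2.1) Under a Cardinality Constraint

We now match Theorem 1 without enlarging the budget.

### 4.1 Algorithm

A local optimum of $F$ under single swaps is not good enough. Take disjoint $r$-sets $X_j$ and $O_i$ for $i,j\le L$, and let $k=Lr$. Use the submodular functions $x(1-y)+ay$, where $x=|T\cap X_j|/r$, $y=|T\cap O_i|/r$ and $a=3-1/r-1/L$, with $r,L\ge2$. At $S=\bigcup_jX_j$, a swap loses $(L-1)/r$ in total and gains $L(a-2+1/r)/r$, which is the same amount. Yet $F(S)/OPT\le1/a$, which tends to $1/3$.

We therefore evaluate a set after a few random deletions. Let $\tau=r^{-1/2}$ and $\xi=k^{-2}$. Let $S_p$ retain each element of $S$ independently with probability $p$. Define
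$$\Phi_p(S)=\mathbb EF(S_p),\qquad\Phi(S)=\frac1\tau\int_{1-\tau}^1\Phi_p(S)\,dp,\qquad J(S)=\Phi(S)\,(k+1-|S|)^\tau.$$

**Algorithm 1.**

1. Let $S$ be a singleton maximizing $F$.
2. Repeat at most $\lceil4k^2\ln(2k^3)\rceil+1$ times:
   - Compute estimates $\tilde J$ for $S$ and for every feasible $S'$ obtained by adding or deleting one element. Use $\Theta(k^4\log n)$ fresh samples for each.
   - If some $\tilde J(S')>(1+\xi)\tilde J(S)$, set $S\leftarrow S'$. Otherwise stop.
3. Return $S$.

### 4.2 Theoretical Analysis

A direct analysis pays for an element twice: when it leaves $S$, and when it is displaced from a second-stage set. A deletion, however, frees a second-stage slot and so makes later insertions cheaper. The next lemma records this saving in a small potential $\psi$, which the algorithm never evaluates.

**Lemma 3.** *Let $f\in\mathcal F(\alpha,\gamma)$ and $|O|\le r-1$. There is a set function $\psi$ with $0\le\psi\le3\hat f/(\gamma r)$ such that, for all $R\subseteq V$,*
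$$\Gamma_O\hat f(R)\ge\gamma f(O)-c\hat f(R)-D\psi(R).$$

*Proof.* Adjoin $r+1$ null elements, lying outside $O$, to $V$ and to every $R$. Optimal second-stage sets may then be taken to have size exactly $r$. Deleting one null element changes none of the functions below, so these elements contribute nothing to $D$.

*Step 1: the potential.* Let $\theta(R)$ be the $r$-th largest of the numbers $(1-\alpha)f(e)$, $e\in R$. For $Z,Y\subseteq R$ with $|Z|=r-1$ and $|Y|=r$, Proposition 1(iii) gives
$$\hat f(R)-f(Z)\ge\theta(R)\ge\kappa\mu_Y.\tag{4.1}$$
Indeed, one of the top $r$ elements can be added to $Z$, and some $e\in Y$ has $(1-\alpha)f(e)\le\theta(R)$.

For an $r$-set $Y$, put
$$P_R(Y,x)=\kappa f(Y\cap O)+|Y\setminus O|\,x+\tfrac12|Y\cap O|\,(x-\theta(R)).$$
Let $\Psi(R)$ be the minimum of $P_R(Y,\hat f(R)-f(Z))$ over all pairs $(Z,Y)$ with $Z\subseteq R\cap Y$, $|Z|=r-1$ and $|Y|=r$. Define
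$$\psi=\Psi/r+\tfrac32\theta.$$

For $Y\subseteq R$, (4.1) gives $\mu_Y-\theta(R)\le(1-\kappa)\mu_Y$. So Proposition 1(i) yields
$$P_R(Y,\mu_Y)\le f(Y)/\gamma-\sum_{e\in Y\setminus O}(a_Y(e)-\mu_Y).\tag{4.2}$$
Let $T$ attain $\hat f(R)$. Removing its element of least marginal shows that
$$\Psi(R)\le P_R(T,\mu_T)\le\hat f(R)/\gamma,\qquad\theta(R)\le\mu_T\le\hat f(R)/(\gamma r).$$
Also $\Psi\ge0$ by (4.1). This proves the bounds on $\psi$.

*Step 2: deleting an element of $T$.* Fix $R$ and $T$, and abbreviate $P=P_R$ and $\theta=\theta(R)$. For $e\in R$ let
$$\Delta_e=\hat f(R)-\hat f(R-e),\qquad\delta_e=\theta-\theta(R-e),\qquad\sigma=\sum_{e\in R}\delta_e=D\theta(R).$$
These numbers are nonnegative, and $\Delta_e=0$ outside $T$. Let $\Psi_e$ be the minimum defining $\Psi(R-e)$, but with $P$ in place of $P_{R-e}$. Then
$$\Psi(R-e)\le\Psi_e+r\delta_e/2.\tag{4.3}$$

Write $N=T\setminus O$, $A=T\cap O$ and $a_e=a_T(e)$. Put
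$$h_e=a_e-\Delta_e-\theta\quad(e\in T),\qquad s_o=(1-\kappa)a_o\quad(o\in A),$$
$$B=\hat f(R)/\gamma-\Delta(N),\qquad\Sigma=h(N)+s(A),\qquad\nu=|N|+|A|/2.$$
Applying (4.1) to $T-e\subseteq R-e$ gives $h_e\ge-\delta_e$, so $\Sigma\ge-\sigma$. By Proposition 1(i), for every real $x$,
$$P(T,\theta+x)\le B-\Sigma+\nu x.\tag{4.4}$$
In particular, the pair $(T-e,T)$ shows that
$$\Psi_e\le B-\Sigma+\nu h_e\qquad(e\in T).\tag{4.5}$$
Define
$$b_e=B-\Sigma+\nu h_e\quad(e\in N),\qquad b_o=B+(\sigma-\Sigma)/2+\nu s_o\quad(o\in A).$$
The terms in $\Sigma$ cancel on summing, so $b(T)=rB+|A|\sigma/2$. We claim that
$$P(T,\mu_T)\le b_e+r\Delta_e\quad\text{and}\quad\Psi_e\le b_e\qquad(e\in T).\tag{4.6}$$

For $e\in N$, the first inequality follows from (4.4), since $\mu_T\le\theta+h_e+\Delta_e$ and $\nu\le r$. The second is (4.5).

Let $o\in A$. Since $-\Sigma\le(\sigma-\Sigma)/2$, the right side of (4.4) is at most $b_o$ whenever $x\le s_o$. By (4.1), $\mu_T-\theta\le(1-\kappa)\mu_T\le s_o$, which gives the first inequality.

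For the second, let $T'$ attain $\hat f(R-o)$, and put $\mu'=\mu_{T'}$. If $\mu'>a_o$, then $\theta\ge\kappa a_o$ by (4.1). Thus $h_o\le s_o$, and (4.5) suffices.

Suppose instead that $\mu'\le a_o$, and let $y=\Delta_o+\mu'-\kappa a_o$. By Proposition 1(iii), every $t\in T'$ satisfies
$$f(T'-t+o)\ge\hat f(R)-y-(a_{T'}(t)-\mu').$$
Choosing $t$ of least marginal shows that $y\ge0$, and that $\Delta_e\le y$ for $e\in N\setminus T'$. Choosing $t=e$ shows that $\Delta_e\le y+a_{T'}(e)-\mu'$ for $e\in N\cap T'$. Hence (4.2) gives
$$\Psi_o\le P(T',\mu')\le B+|N|y\le B+\nu y.$$
Average this with (4.5). Since
$$h_o+y=s_o+\mu'-\theta\le s_o+(1-\kappa)\mu'\le2s_o,$$
we obtain $\Psi_o\le B-\Sigma/2+\nu s_o\le b_o$. This proves (4.6).

*Step 3: summing over all deletions.* Let $(Z,Y)$ attain $\Psi(R)$. Put $q=\hat f(R)-f(Z)\ge\theta$ and
$$\Lambda=\kappa f(Y\cap O)+|Y\setminus O|\,q=\Psi(R)-\tfrac12|Y\cap O|(q-\theta).$$
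Both $\Psi(R)$ and every $\Psi_z$ with $z\in Z\setminus T$ are at most $P(T,\mu_T)$. These are $|Z\setminus T|+1=|T\setminus Z|$ numbers. Bound them by the first inequality of (4.6), using each $e\in T\setminus Z$ once, and use the second inequality on $Z\cap T$. This gives
$$\sum_{z\in Z}(\Psi_z-\Psi(R))\le b(T)+r\Delta(T\setminus Z)-r\Psi(R).\tag{4.7}$$

For $e\in R\setminus Z$, the pair $(Z,Y)$ remains available, so
$$\Psi_e\le\Psi(R)-r\Delta_e+\tfrac12|Y\cap O|\Delta_e.$$
By (4.1) for $R-e$, we have $\Delta_e\le q-\theta+\delta_e$. Also, $\Delta_e$ vanishes outside the $r$-set $T$. Therefore
$$\sum_{e\in R\setminus Z}(\Psi_e-\Psi(R))\le-r\Delta(T\setminus Z)+\tfrac12|Y\cap O|\big(r(q-\theta)+\sigma\big).\tag{4.8}$$
Adding (4.7) and (4.8) and using (4.3) gives $-D\Psi(R)\le rB-r\Lambda+\frac32r\sigma$. Equivalently,
$$\Lambda\le B+D\psi(R).\tag{4.9}$$

*Step 4: inserting elements of $O$.* For $o\in O\setminus Z$ we have $\hat f(o|R)\ge f(o|Z)-q$, including when $o\in R$. Since $|O|\le r-1$, we also have $|O\setminus Z|\le|Y\setminus O|$. By Proposition 1(ii),
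$$\sum_{o\in O\setminus R}\hat f(o|R)\ge\gamma f(O)-\alpha\gamma\hat f(R)-\Lambda.$$
Subtract $\Delta(N)$ and apply (4.9). As $B+\Delta(N)=\hat f(R)/\gamma$, the lemma follows. ∎

The term $D\psi$ can be as large as $\hat f$. Under random deletion it becomes the derivative of a small function, so its average is small.

**Lemma 4.** *Let $O$ be optimal for (2.1). Every $S$ with $|S|\le k$ satisfies*
$$\Gamma_O\Phi(S)\ge(\gamma-6\tau/\gamma)\,OPT-cF(S).$$

*Proof.* For each $i$, take a set attaining $\hat f_i(O)$. If it has $r$ elements, remove one of least marginal. The resulting $O_i$ satisfies $\gamma f_i(O_i)\ge(\gamma-1/r)\hat f_i(O)$. By monotonicity, $\Gamma_O\hat f_i\ge\Gamma_{O_i}\hat f_i$. Averaging Lemma 3 over $i$ gives a function $\psi$ with $0\le\psi\le3F/(\gamma r)$ and
$$\Gamma_OF(R)\ge(\gamma-1/r)OPT-cF(R)-D\psi(R).$$

Take $R=S_p$. For $o\notin S$, we have $\Phi_p(o|S)=p\,\mathbb EF(o|R)$. For $e\in S$, we have $\Phi_p(e|S-e)=\mathbb E[F(R)-F(R-e)]$ and $p\,\mathbb EF(e|R)=(1-p)\Phi_p(e|S-e)$. Consequently,
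$$\Gamma_O\Phi_p(S)=p\,\mathbb E\,\Gamma_OF(R)-(1-p)\,\mathbb E\,DF(R).$$
With $g(p)=\mathbb E\psi(S_p)$, differentiation gives $\mathbb E\,D\psi(R)=pg'(p)$. By (2.2), for $p\ge1-\tau$,
$$\Gamma_O\Phi_p(S)\ge(\gamma-2\tau-\tau/\gamma)OPT-cF(S)-p^2g'(p).$$
Since $g\ge0$, integration by parts gives
$$\frac1\tau\int_{1-\tau}^1p^2g'(p)\,dp\le\frac{g(1)}\tau\le\frac{3\tau}\gamma OPT.$$
Averaging over $p$ proves the lemma. ∎

**Lemma 5.** *Suppose $\tau\le\gamma/12$, $|S|\le k$ and $\Phi(S)>0$. If no feasible addition or deletion increases $J(S)$ by a factor above $1+2\xi$, then $\Gamma_O\Phi(S)\le43\tau\gamma^{-2}\Phi(S)$ whenever $|O|\le k$.*

*Proof.* Let $v=k+1-|S|$. The deletion condition and Bernoulli's inequality give
$$\Phi(e|S-e)\ge\Big(\frac\tau{v+1}-2\xi\Big)\Phi(S)\qquad(e\in S).$$
By (2.2), $D\Phi(S)\le\Phi(S)/\gamma$. Summing over $e$ therefore gives $|S|\tau/(v+1)\le2/\gamma$, and so $v+1\ge\gamma\tau k/3\ge4$. In particular, additions are feasible, and
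$$\Phi(o|S)\le\Big(\frac\tau{v-1}+4\xi\Big)\Phi(S)\qquad(o\notin S).$$
Since $|O\setminus S|-|S\setminus O|\le v-1$ and $k\ge r=\tau^{-2}$,
$$\frac{\Gamma_O\Phi(S)}{\Phi(S)}\le\tau+\frac{2\tau k}{v^2-1}+6k\xi\le\tau+\frac{36}{\gamma^2\tau k}+\frac6k\le\frac{43\tau}{\gamma^2}.\qquad∎$$

**Theorem 4.** *For functions in $\mathcal F(\alpha,\gamma)$ and a cardinality constraint of rank $r\le k$, Algorithm 1 returns $S$ with $|S|\le k$ and*
$$\mathbb EF(S)\ge\Big(\frac{\gamma^2}{1+\alpha\gamma^2}-\frac{50}{\gamma\sqrt r}\Big)OPT.$$
*It runs in polynomial time and makes $O(nk^6\log^2n)$ queries, all on sets of size at most $k$.*

*Proof.* The complexity follows from the description. We may assume $OPT>0$ and $\tau\le\gamma/12$, since otherwise the inequality is trivial.

By (2.2), $\frac d{dp}\Phi_p(S)\le F(S)/(\gamma p)$, so $\Phi(S)\ge F(S)/2$. Each sample lies in $[0,F(S)]$. By Hoeffding's inequality, with probability at least $1-1/k$, all estimates have relative error at most $\xi/10$. Assume that this holds.

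Every move then multiplies $J$ by at least $1+\xi/2$. If $e^*$ is the initial element, $J$ starts at $F(e^*)/2$ or more. It never exceeds $k^3F(e^*)$, because $F(S)\le\gamma^{-1}\sum_{e\in S}F(e)$ and $1/\gamma\le k$. So the algorithm stops within its iteration limit, at a set satisfying the hypothesis of Lemma 5.

Lemmas 4 and 5 give $cF(S)\ge(\gamma-49\tau/\gamma^2)OPT$. As $c\ge1/\gamma$, we get $F(S)\ge(\rho-49\tau/\gamma)OPT$. Estimation failures cost at most $OPT/k\le\tau\,OPT$ in expectation. ∎

The order $r^{-1/2}$ cannot be improved for all parameter values unless P = NP or, for randomized algorithms, NP ⊆ BPP. At $(\alpha,\gamma)=(0,1)$ we have $\rho=1$, and the problem contains maximum $r$-multi-coverage. That problem is NP-hard to approximate beyond $1-r^re^{-r}/r!=1-\Theta(r^{-1/2})$ [3].

## 5 Conclusion

For cardinality constraints of large rank, the values of the two-stage objective support the ratio $\gamma^2/(1+\alpha\gamma^2)$ and no more, in both query models of Theorem 1. A ratio of order $\gamma$ therefore needs further information, whatever the curvature. Greedy selection loses exactly the additional factor $1-e^{-c}$, which local search with random deletions recovers.

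Two questions remain. For one general matroid shared by all functions, our bounds place the threshold between $\rho(1-e^{-c})$ and $\rho$. We also do not know whether Theorem 1 holds when sets of every size are evaluated exactly.
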